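\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sT}{\mathsf{T}}

\begin{document}

\title{On the Capacity of a Gaussian MAC Interfering with a P2P Link over Uncertain Cross Links: A $\log\log$ SNR Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a 2-user Gaussian multiple access channel (MAC) next to a point-to-point (P2P) link, when the gains from the MAC users to the P2P receiver fluctuate and are unknown to the transmitters. The fluctuations are i.i.d.\ in time, bounded, and bounded away from zero, and their ratio has a bounded density. All other gains are known. Under strong interference, and if the P2P transmitter has at least the power of the weaker MAC user, we find the capacity region within a constant that depends only on the law of the fluctuations. It is the joint decoding region with one face pushed outward by a logarithmic function of the rates. For equal powers $P$ and any fixed interference exponents, we find the sum capacity up to a bounded term. It exceeds that of the 2-user interference channel by either $0$ or $\log\log P$, and we determine which. Hence the $\log\log P$ slack in the aligned images bound is a real gain. It is attained by Cantor-set constellations, and the converse is a form of the aligned images bound in which rate replaces power.
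\end{abstract}

\begin{IEEEkeywords}
Gaussian MAC, strong interference, capacity region, finite precision CSIT, aligned images, Cantor sets.
\end{IEEEkeywords}

\section{Introduction}
Two basic models of multi-user communication are well understood. The capacity region of the multiple access channel (MAC) is known \cite{Ahlswede,Liao}. In the 2-user Gaussian interference channel (IC), strong interference should be decoded \cite{Carleial,Sato}, and treating sufficiently weak interference as noise achieves the sum capacity \cite{AV,SKC,MK}. Gaussian codebooks come within one bit of capacity in all regimes \cite{ETW}, and a constant gap persists for a wide class of fading laws when the transmitters do not know the fading \cite{SKD}.

Chaaban and Sezgin \cite{CS} asked how much of this picture remains when a 2-user MAC interferes with a point-to-point (P2P) link. They named this network the PIMAC. They found its capacity region under strong interference subject to additional conditions, and they bounded its sum capacity under weak interference. The obstacle is that the two receivers observe different linear combinations of the MAC signals. These signals can be separable at their own receiver and yet aligned at the other. Such alignment was later shown to raise the rates of the PIMAC \cite{BW,GCDS} and of two interfering MACs \cite{FW}.

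Alignment relies on precise knowledge of the gains to a foreign receiver, which users rarely have. Davoodi and Jafar \cite{DJ}, settling a conjecture from \cite{LSW}, showed with their aligned images bound that finite precision knowledge removes its benefit in degrees of freedom. Joudeh and Caire \cite{JC} applied this bound to cellular networks. The bound leaves a slack of order $\log\log P$ at power $P$, so it does not give capacity within a constant. To our knowledge, it has remained open whether this slack is real. In other words, does uncertainty restore the classical picture up to a constant gap?

We show that it does not, and we determine what replaces it. In our model the two gains from the MAC to the P2P receiver are of the same order and fluctuate as in \cite{DJ}, while the other gains are known. Under strong interference, and if the P2P transmitter has at least the power of the weaker MAC user, we obtain the capacity region within a constant. One of its faces is curved, and decoding all messages can lose $\log\log P$ in sum rate. For equal powers and all fixed interference exponents, we obtain the sum capacity up to a bounded term. The $\log\log P$ gain is also present when the interference is very weak.

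Both halves of the proof draw on harmonic analysis. The outer bound is an $n$-letter entropy analogue of Katz's estimate for maximal operators along arbitrary sets of directions \cite{Katz}. It combines the collision count of \cite{DJ} with a splitting of directions as in \cite{ASV}, arranged across coordinates as in \cite{Bentley}.

The inner bound uses discrete inputs that are treated as noise, as in \cite{DTD}. It needs a planar set with one full projection whose other projections are mostly as short as possible. Sharp examples of short projections come from Kakeya sets \cite{Keich} and random Cantor sets \cite{PS,VV}. These are not product sets, so independent transmitters cannot use them. The four-corner Cantor set is a product, but the estimate in \cite{NPV} would give only about one sixth of the gain. We construct product sets that give all of it.

Section \ref{Model} describes the model, and Section \ref{Bounds} states the two main bounds. Section \ref{Strong} treats strong interference and Section \ref{Weak} treats weak and mixed interference. Section \ref{Conclusion} concludes, and the longer proofs are in the appendices.

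\section{System Model}
\label{Model}
Transmitters 1 and 2 send to receiver 1, and transmitter 3 sends to receiver 2. The real-valued outputs are
\begin{align}
Y_1&=X_1+X_2+h_{31}X_3+Z_1,\\
Y_2&=g(A_1X_1+A_2X_2)+X_3+Z_2,
\end{align}
where the noises are i.i.d.\ $\mathcal N(0,1)$ and transmitter $i$ has average power at most $P_i$. This is the PIMAC of \cite{CS} with $h_{12}=gA_1$ and $h_{22}=gA_2$. The constants $g>0$ and $h_{31}$ are known to all nodes.

The pair $A=(A_1,A_2)$ is i.i.d.\ over time and independent of the messages and the noise. Receiver 2 knows its realizations, and the transmitters know only its law. Throughout, we assume that for some $\Delta\geq1$
\begin{equation}
\label{Law}
\Delta^{-1}\leq|A_1|,|A_2|\leq\Delta,\qquad \Theta=A_2/A_1\ \text{ has a density bounded by }\Delta .
\end{equation}
For example, $A_1$ and $A_2$ may be independent and uniform on $[1,1.01]$.

The messages $m_i$ are independent and uniform with rates $R_i$, and each encoder maps its message to a codeword $X_i^n$. The capacity region $\mathcal C$ is the closure of the set of rate triples achievable with vanishing average error probability. We write $R_\Sigma=R_1+R_2+R_3$ and denote its maximum over $\mathcal C$ by $C_\Sigma$.

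Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $x^+=\max\{x,0\}$. Products and floors of vectors are taken componentwise. For a set, $|\cdot|$ is its cardinality if it is finite and its Lebesgue measure otherwise. The letter $c$ stands for a positive constant that depends only on $\Delta$ and may change at each occurrence. Two regions are \emph{within a constant} if their Hausdorff distance is at most $c$.

We often use the following \emph{rounding bound}. If an integer vector $B^n$ can be estimated from $Y$ with mean squared error at most $cn$, then $H(B^n|Y)\leq cn$. It holds because an integer random variable with second moment $v$ has entropy at most $C(v)+O(1)$.

\section{Outer and Inner Bounds}
\label{Bounds}
The central question is how much less information the MAC signals can carry to receiver 2 than to receiver 1.

\begin{definition}
For a pair $X=(X_1^n,X_2^n)$ independent of $A^n$ and of the standard Gaussian vector $Z^n$, let
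\begin{equation*}
J_1(X)=I(X;X_1^n+X_2^n+Z^n),\qquad J_2(X)=I(X;A_1^nX_1^n+A_2^nX_2^n+Z^n|A^n).
\end{equation*}
\end{definition}

The quantity $J_1(X)$ limits the sum rate of the MAC. The quantity $J_2(gX)$ is what the MAC takes from the P2P link, since
\begin{equation}
\label{Chain}
I(X_3^n;Y_2^n|A^n)=I(X,X_3^n;Y_2^n|A^n)-J_2(gX).
\end{equation}
Our outer bounds come from the following inequality.

\begin{lemma}
\label{Outer}
Let $X=(X_1^n,X_2^n)$ take finitely many values, and let $\gamma\geq1$. Then
\begin{equation}
J_1(X)-J_2(\gamma X)\leq n\log\left(1+\frac{\min\{H(X_1^n),H(X_2^n)\}}{n\gamma}\right)+cn .
\end{equation}
\end{lemma}
\begin{proof}
We count pairs of codewords that collide at receiver 2, describing their separation by median splits instead of by power levels. See Appendix \ref{OuterProof}.
\end{proof}

Lemma \ref{Outer} needs neither independence nor a power constraint. The argument of \cite{DJ} has $\log P$ inside the logarithm, where Lemma \ref{Outer} has the smaller of the two rates. The next lemma gives constellations that match it.

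\begin{lemma}
\label{Cantor}
For every $b\geq0$ there is a random pair $Q=(\cX_1,\cX_2)$ of finite subsets of $[0,120e^{2b}]$, independent of $A$ and with a law that depends only on $b$, such that
\begin{enumerate}
\item $e^b\leq|\cX_i|\leq2e^b$ for $i=1,2$,
\item distinct pairs in $\cX_1\times\cX_2$ have sums at distance at least $1$,
\item $\E\log\big|A_1\cX_1+A_2\cX_2+[0,1]\big|\leq2b-\log(1+b)+c$.
\end{enumerate}
\end{lemma}
\begin{proof}
The users divide between them the digits of a mixed-radix expansion with random radices. At receiver 2 the digits overlap slightly at many scales, and these overlaps accumulate. See Appendix \ref{CantorProof}.
\end{proof}

Given $Q$, let $\tilde X_1$ and $\tilde X_2$ be independent and uniform on $\cX_1$ and $\cX_2$. We call this input pair the \emph{Cantor layer} of rate $b$, and we use $Q$ as a coded time-sharing variable \cite{EK}.

\begin{lemma}
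\label{Inner}
Let $\gamma\geq1$, and let $N$ be a noise that is Gaussian given $(A,Q,\tilde X_1,\tilde X_2)$, with $\E N^2\leq c$. Then
\begin{align}
\label{InnerA}
H(\tilde X_1,\tilde X_2|\tilde X_1+\tilde X_2+N,Q)&\leq c,\\
\label{InnerB}
h\big(\gamma(A_1\tilde X_1+A_2\tilde X_2)+N\,\big|\,A,Q\big)&\leq2b-\log(1+b/\gamma)+c .
\end{align}
\end{lemma}
\begin{proof}
By property 2, the pair is determined by $Q$ and $\lfloor\tilde X_1+\tilde X_2\rfloor$, so the rounding bound gives (\ref{InnerA}).

Let $S=\gamma(A_1\tilde X_1+A_2\tilde X_2)$. Since $S-\lfloor S\rfloor+N$ has a bounded second moment, the left side of (\ref{InnerB}) is at most $H(\lfloor S\rfloor|A,Q)+c$. Given $(A,Q)$, the number of values of $\lfloor S\rfloor$ is at most $4e^{2b}$, and also at most $2\gamma|A_1\cX_1+A_2\cX_2+[0,1]|$. By property 3, this entropy is at most $2b-(\log\frac{1+b}{\gamma})^++c$, which gives (\ref{InnerB}).
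\end{proof}

Hence Lemma \ref{Outer} is tight within a constant for every rate and every $\gamma$, even with $n=1$ and independent inputs.

\section{The PIMAC with strong interference}
\label{Strong}
For $\cT\subseteq\{1,2,3\}$, let $R(\cT)=\sum_{i\in\cT}R_i$ and $C_j(\cT)=C(\sum_{i\in\cT}P_{ij})$, where the nominal received powers are
\begin{equation*}
(P_{11},P_{21},P_{31})=(P_1,P_2,h_{31}^2P_3),\qquad (P_{12},P_{22},P_{32})=(g^2P_1,g^2P_2,P_3).
\end{equation*}
The inner bound of \cite{CS} lets both receivers decode all messages. Within a constant, it is given by $R(\cT)\leq C_j(\cT)$ for all $j$ and $\cT$. To describe the capacity region, we need the margin
\begin{equation}
\label{Rho}
\rho=\min\{\rho_1,\rho_2\},\qquad
\rho_i=\min\Big\{R_i,\ \min_{j\in\{1,2\}}\ \min_{\cT\in\{\{i\},\{i,3\}\}}\big[C_j(\cT)-R(\cT)\big]\Big\}.
\end{equation}
Thus $\rho$ is the smallest slack among the constraints that involve exactly one MAC user, including $R_i\geq0$.

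\begin{theorem}
\label{StrongTheorem}
Assume (\ref{Law}), $g\geq1$, $h_{31}^2\geq1$, and $P_3\geq\min\{P_1,P_2\}$. Then $\mathcal C$ is within a constant, depending only on $\Delta$, of
\begin{equation}
\mathcal R=\left\{
\begin{array}{l}
(R_1,R_2,R_3)\in\mathbb R_+^3:\\[2pt]
R(\cT)\leq C_j(\cT)\quad\text{for all }(j,\cT)\neq(2,\{1,2,3\})\\[2pt]
R_\Sigma\leq C(g^2P_1+g^2P_2+P_3)+\log(1+\rho/g)
\end{array}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
Each MAC user superposes a Gaussian codeword on a Cantor layer of rate $\rho/4$, which receiver 2 treats as noise. The converse applies Lemma \ref{Outer} after revealing the coarse part of one codeword. See Appendix \ref{StrongProof}.
\end{proof}

All constraints of joint decoding therefore remain valid within a constant, except for the sum constraint at receiver 2. That face bulges outward by the logarithm of the margin. For equal powers the effect takes a simple form.

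\begin{corollary}
\label{Equal}
Assume (\ref{Law}), $g\geq1$, $h_{31}^2\geq1$, and $P_1=P_2=P_3=P\geq1$. Then
\begin{equation}
\left|C_\Sigma-\tfrac12\log P-\log\min\big\{\sqrt P,\ |h_{31}|,\ g+\log P\big\}\right|\leq c .
\end{equation}
\end{corollary}
\begin{proof}
The upper bound follows from $R_\Sigma\leq C(2P)+C(P)$, the two sum constraints of $\mathcal R$, and $\rho\leq C(P)$. For the lower bound, let $L=\frac12\log P$, $R_1=R_2=L/2$, and $R_3=\log\min\{\sqrt P,|h_{31}|,g+L/4\}$. Then $\rho\geq L/2-\log(1+L/4)\geq L/4$, and the triple lies in $\mathcal R$.
\end{proof}

Joint decoding achieves at most $\frac12\log P+\log g+c$. For fixed $g$ and $|h_{31}|\geq\log P$, it thus falls short of the sum capacity by $\log\log P-O(1)$. This holds even if every realization of the cross gains is strong.

\section{The PIMAC with weak and mixed interference}
\label{Weak}
We now allow any interference strengths. Let
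\begin{equation}
\label{Scaling}
P_1=P_2=P_3=P,\qquad g^2P=P^\alpha,\qquad h_{31}^2P=P^\beta,
\end{equation}
with fixed $\alpha,\beta\geq0$. The 2-user IC with these exponents has sum capacity $\frac d2\log P+O(1)$ \cite{ETW,BT}, where $d=\min\{2,d_1,d_2,d_3\}$ and
\begin{equation*}
d_1=\max\{\alpha,2-\alpha\},\quad d_2=\max\{\beta,2-\beta\},\quad d_3=\max\{\beta,1-\alpha\}+\max\{\alpha,1-\beta\}.
\end{equation*}

\begin{theorem}
\label{WeakTheorem}
Assume (\ref{Law}) and (\ref{Scaling}). As $P\to\infty$,
\begin{equation}
C_\Sigma=\frac d2\log P+\chi\log\log P+O(1),
\end{equation}
where the bounded term depends on $\Delta$, $\alpha$, and $\beta$. Here $\chi=1$ if $0<\alpha\leq1$ and one of the conditions
\begin{equation*}
\text{(a) }\ \beta\leq1-\alpha,\qquad\text{(b) }\ 2-2\alpha<\beta<\alpha,\qquad\text{(c) }\ \beta>2-\alpha
\end{equation*}
holds. In all other cases, $\chi=0$.
\end{theorem}
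\begin{proof}
We place a Cantor layer just above the noise level of receiver 2. For the converse, we combine Lemma \ref{Outer} with the genie-aided bounds of \cite{ETW}. See Appendix \ref{WeakProof}.
\end{proof}

Case (a) is the very weak interference regime. There, the scheme studied in \cite{CS}, which uses Gaussian codes and treats interference as noise, achieves $\frac d2\log P+O(1)$. Its gap to the sum capacity is therefore unbounded whenever $\alpha>0$.

The same lemmas give the second-order term for the broadcast channel of \cite{LSW,DJ} when one user's gains are known.

\begin{corollary}
Let a two-antenna transmitter of power $P$ send independent messages to receivers that observe $X_1+X_2+Z_1$ and $A_1X_1+A_2X_2+Z_2$, with $A$ as in Section \ref{Model}. The sum capacity is $\frac12\log P+\log\log P+O(1)$.
\end{corollary}
\begin{proof}
Fano's inequality bounds $n$ times the sum rate by $nC(cP)+J_1(X|m_2)-J_2(X|m_2)+o(n)$. Apply Lemma \ref{Outer} for each value of $m_2$, using $H(X|m_2)\leq nR_1\leq nC(2P)$.

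For achievability, send $(\tilde X_1+G,\tilde X_2-G)$ with $b=\frac18\log P$, where $G\sim\mathcal N(0,P/4)$ carries $m_2$. By Lemma \ref{Inner}, the rates $2b-c$ and $\frac12\log P+\E\log|A_1-A_2|-2b+\log(1+b)-c$ are achievable. The expectation is at least $-c$ by (\ref{Law}).
\end{proof}

\begin{remark}
The Cantor layer needs little knowledge of the direct gains. For $b\geq1$, the construction in Appendix \ref{CantorProof} keeps property 2 if the two direct gains are arbitrary numbers in $[1,1+1/b]$. The required relative precision is thus of order $1/\log P$.
\end{remark}

\section{Conclusion}
\label{Conclusion}
Uncertainty about the cross gains of the PIMAC removes the degrees of freedom gained by alignment, but it can leave an unbounded gain. Under assumption (\ref{Law}), we determined this gain within a constant for the strong interference capacity region with $P_3\geq\min\{P_1,P_2\}$, and for the equal-power sum capacity at all fixed interference exponents. The constants are large and have not been optimized. We have not treated cross gains of different orders or direct gains with a fixed relative uncertainty. Our converse also does not cover unknown gains that stay constant in time.

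\appendices

\section{Proof of Lemma \ref{Outer}}
\label{OuterProof}
The ratio $1/\Theta$ has a density bounded by $\Delta^5$. By symmetry, it is therefore enough to prove the bound with $H(X_2^n)$ in place of the minimum. We drop the superscript $n$ and index coordinates by $t$.

\subsection{Reduction to a discrete problem}
Let $U=\lfloor X_1+X_2\rfloor$ and $B=\lfloor\gamma(X_1+\Theta X_2)\rfloor$. Given $U$, each coordinate of $X_1+X_2$ has variance at most $1$, so $J_1(X)\leq H(U)+nC(1)$. Dividing the observation in $J_2(\gamma X)$ by $A_1$ estimates $B$ with mean squared error at most $cn$. Hence $J_2(\gamma X)\geq H(B|\Theta)-cn$. With $V=X_2$, it remains to show that
\begin{equation}
\label{Goal}
H(U)-H(B|\Theta)\leq n\log\left(1+\frac{H(V)}{n\gamma}\right)+cn .
\end{equation}

For each value $u$ of $U$, draw $W_u$ from the law of $X$ given $U=u$, independently of everything else. We may then take $X=W_U$. Conditioning on $W=(W_u)_u$ leaves $H(U)$ unchanged and does not increase $H(B|\Theta)$ or $H(V)$. The right side of (\ref{Goal}) is concave and increasing in $H(V)$. So we may assume that $X$ is a function of $U$, and the left side of (\ref{Goal}) becomes $H(U|B,\Theta)$.

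\subsection{Colliding pairs}
Let $U'$ be a conditionally independent copy of $U$ given $(B,\Theta)$, with corresponding $X'$ and $V'$. Since $B$ is a function of $(U,\Theta)$ and $U$ is independent of $\Theta$,
\begin{equation}
\label{Replica}
H(U|B,\Theta)=H(U'|U,\Theta)=H(U,U')-H(U)-I(U,U';\Theta).
\end{equation}
Put $D_t=|V_t-V'_t|$. The two copies have the same $B$, so
\begin{equation*}
|X_{1t}-X'_{1t}+\Theta_t(V_t-V'_t)|\leq1/\gamma .
\end{equation*}
This has two consequences. First,
\begin{equation}
\label{Close}
|U_t-U'_t|\leq2+(1+\Delta^2)D_t .
\end{equation}
Second, given $(U,U')$, each $\Theta_t$ with $D_t\geq1$ lies in a known interval of length $2/(\gamma D_t)$. A law supported on a set of prior probability $\pi$ has divergence at least $\log(1/\pi)$ from the prior. Therefore
\begin{equation}
\label{ThetaInfo}
I(U,U';\Theta)\geq\E\sum_{t:D_t\geq1}\log(\gamma D_t)-n\log(2\Delta).
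\end{equation}

\subsection{Median splitting}
Let $\mu$ be the law of $V$. For $v$ in its support and $\mathbf d\in\{0,1,2,\dots\}^n$, we define numbers $a_t(v,\mathbf d)$. Start with the whole support as the current cell, and process $t=1,\dots,n$ in order.
\begin{itemize}
\item If $d_t=0$, set $a_t=0$ and keep the cell.
\item If $d_t\geq1$, repeat the following $d_t-1$ times. Take the smallest median $s$ of coordinate $t$ under $\mu$ conditioned on the cell. Split the cell according to whether this coordinate is below, equal to, or above $s$, and keep the part containing $v$. After these splits, set $a_t=|v_t-s|$, where $s$ is the smallest median of the resulting cell.
\end{itemize}

We choose $\mathbf d$ as a function of $(V,V')$. If $D_t<1$, take $d_t=0$. Otherwise, keep splitting as long as $V_t$ and $V'_t$ lie strictly on the same side of the median. The two vectors stay in a common cell, and each split at least halves its mass. When we stop, the median lies between $V_t$ and $V'_t$. With $a_t=a_t(V,\mathbf d)$ and $a'_t=a_t(V',\mathbf d)$, we obtain
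\begin{equation}
\label{Split}
a_t+a'_t\leq D_t\leq1+a_t+a'_t,\qquad \sum_t(d_t-1)^+\leq\log_2\frac1{\mu(V)} .
\end{equation}

\subsection{Counting with the maximal theorem}
Fix any $\mathbf d$. For $u$ in the support of $U$, let $\mathcal B(u)\subset\mathbb Z^n$ be the box centered at $u$ with half-sides
\begin{equation*}
r_t=\big\lceil2(3+\Delta^2)\big(1+a_t(V(u),\mathbf d)\big)\big\rceil .
\end{equation*}
Let $(Tf)(u)$ be the average of $f$ over $\mathcal B(u)$. The centered maximal operator on $\mathbb Z$ is bounded on $\ell^2$ by an absolute constant \cite{HL}. Since $|Tf|$ is dominated by the composition of $n$ such operators, one per coordinate, we have $\|T\|\leq e^{cn}$. Hence the matrix $K_{\mathbf d}=TT^*$, with entries
\begin{equation*}
K_{\mathbf d}(u,u')=\frac{|\mathcal B(u)\cap\mathcal B(u')|}{|\mathcal B(u)|\,|\mathcal B(u')|},
\end{equation*}
has operator norm at most $e^{cn}$.

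Now take the $\mathbf d$ chosen for $(V,V')$. By (\ref{Close}) and (\ref{Split}), in each coordinate the longer side of the two boxes contains the center of the shorter side. It therefore contains at least half of the shorter side. The longer side has at most $c(1+D_t)$ points, so
\begin{equation}
\label{KLower}
K_{\mathbf d}(U,U')\geq\prod_t\frac1{c(1+D_t)} .
\end{equation}

Let $\lambda=\gamma+H(V)/n$. Define a probability law by $q(0)=\frac12$ and
\begin{equation*}
q(k)=\tfrac12(1-e^{-1/\lambda})e^{-(k-1)/\lambda}\geq\frac{e^{-(k-1)/\lambda}}{4\lambda},\qquad k\geq1 .
\end{equation*}
The mixture $K=\sum_{\mathbf d}\big(\prod_tq(d_t)\big)K_{\mathbf d}$ also has norm at most $e^{cn}$. Writing $p$ for probability mass functions, Jensen's inequality gives
\begin{equation*}
H(U,U')-H(U)+\E\log K(U,U')=\E\log\frac{K(U,U')\sqrt{p(U)p(U')}}{p(U,U')}\leq\log\|K\|\leq cn .
\end{equation*}
To bound $K(U,U')$ from below, keep only the term of the chosen $\mathbf d$. Then (\ref{Split}) and (\ref{KLower}) yield
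\begin{equation*}
H(U,U')-H(U)\leq\E\sum_{t:D_t\geq1}\log(\lambda D_t)+\frac{H(V)}{\lambda\log2}+cn .
\end{equation*}
Since $H(V)/\lambda\leq n$ and $\lambda\geq\gamma$, combining this with (\ref{Replica}) and (\ref{ThetaInfo}) gives $H(U|B,\Theta)\leq n\log(\lambda/\gamma)+cn$. This is (\ref{Goal}).

\section{Proof of Lemma \ref{Cantor}}
\label{CantorProof}

\subsection{Construction}
Let $m=\lfloor b/45\rfloor$. Let $\nu(j)$ be the exponent of $2$ in the integer $j$, and put $K_j=2^{16(\nu(j)+1)}$. For each level $j=1,\dots,m$, draw independently
\begin{itemize}
\item a radix $M_j$, with $\Pr(M_j=k)$ proportional to $1-k/K_j^2$ for $K_j\leq k<K_j^2$,
\item a stretch $\omega_j$, uniform on $[1/m,2/m]$,
\item an owner $o_j$, uniform on $\{1,2\}$.
\end{itemize}
Set $N_0=\Pi_0=1$, $N_j=(1+\omega_j)M_jN_{j-1}$, and $\Pi_j=M_j\Pi_{j-1}$. The constellations are
\begin{equation*}
\cX_k=\Big\{\sum_{j:o_j=k}u_jN_{j-1}:\ u_j\in\{0,\dots,M_j-1\}\Big\},\qquad k=1,2 .
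\end{equation*}
Since $\sum_{k\leq j}(\nu(k)+1)\leq2j$, we have for $j\leq m$
\begin{equation}
\label{Sizes}
\log\Pi_j\leq45j,\qquad \Pi_j\leq N_j\leq e^2\Pi_j .
\end{equation}
So these levels give each user at most $e^b$ points. Append levels $m+1$ and $m+2$ with owners $1$ and $2$, stretch $1$, and the smallest radices that bring each size to at least $e^b$. This gives property 1, and all points are below $N_{m+2}\leq120e^{2b}$.

Because $N_j\geq M_jN_{j-1}$, two distinct digit strings that agree on levels $1,\dots,i$ give values of $\sum_ju_jN_{j-1}$ at least $N_i$ apart. The case $i=0$ is property 2.

For property 3, put $D=\Delta^2$ and $\theta=|\Theta|\in[1/D,D]$. The sign of $\Theta$ only translates the received set, since $\cX_2$ is symmetric about its midpoint. Let $w_j=1$ if $o_j=1$ and $w_j=\theta$ if $o_j=2$. Define
\begin{equation*}
E_0=[0,1],\qquad E_j=\bigcup_{u=0}^{M_j-1}(E_{j-1}+uw_jN_{j-1}),\qquad p_j=|E_j|/\Pi_j .
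\end{equation*}
Then $E_j\subseteq[0,DN_j]$, and $p_j$ is nonincreasing with $p_0=1$. The set in property 3 has measure at most $c|E_{m+2}|\leq ce^{2b}p_m$. It therefore suffices to prove
\begin{equation}
\label{PGoal}
\E\log p_m\leq-\log m+c,
\end{equation}
and we may assume that $m$ exceeds a large constant depending on $\Delta$.

Each translate in $E_{j+1}$ after the first overlaps its predecessor by the same amount. Hence for $j<m$
\begin{equation}
\label{Loss}
p_j-p_{j+1}\geq\frac{|E_j\cap(E_j+w_{j+1}N_j)|}{2\Pi_j}.
\end{equation}
As in \cite{VV}, we aim for a loss of order $p_j^2$ per level. The difficulty is that the continuous randomness in the shift has relative size only $1/m$. A larger stretch would violate (\ref{Sizes}). The random radices compensate for this.

From now on $\theta$ is fixed unless stated otherwise, and $\ell$ is the power of $2$ with $m^{1/8}\leq\ell<2m^{1/8}$.

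\subsection{Averaging over one radix}
For a function $\phi\geq0$ on $\mathbb R$, define
\begin{equation*}
(\sT_j\phi)(x)=\E\sum_{|k|<M_j}\Big(1-\frac{|k|}{M_j}\Big)\phi\big((1+\omega_j)M_jx-kw_j\big).
\end{equation*}
This operator is linear and order preserving, and it depends on $j$ only through $\nu(j)$. It satisfies $\int\sT_j\phi\geq(1+2/m)^{-1}\int\phi$.

Let $\mathcal P$ be the class of continuous, even, nonnegative, positive definite functions supported in $[-D,D]$. The Fej\'er weights $1-|k|/M_j$ have a nonnegative Fourier transform, so $\sT_j$ preserves $\mathcal P$. The mixture of triangles
\begin{equation*}
\psi_j(x)=\E\,\frac1{w_j}\Big(1-\frac{(1+\omega_j)|x|}{w_j}-\frac{D^2}{K_j}\Big)^+
\end{equation*}
belongs to $\mathcal P$, is at most $D$, and has $\int\psi_j\geq(1-2D^2/K_j)/(1+2/m)$. We claim that
\begin{equation}
\label{Smooth}
\sT_j\phi\geq\Big(\int\phi-\frac{c\,\phi(0)}{K_j}\Big)\psi_j\qquad\text{for all }\phi\in\mathcal P .
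\end{equation}

To see this, fix $\omega=\omega_j$ and $w=w_j$, and write $M=M_j$, $K=K_j$, and $y=(1+\omega)x$. If $\phi(My-kw)\neq0$, then $|k|/M\leq|y|/w+D^2/K$. So the sum that defines $\sT_j\phi$ is at least
\begin{equation*}
\big(1-|y|/w-D^2/K\big)^+\phi^\circ(My),\qquad\text{where }\ \phi^\circ(z)=\sum_{k\in\mathbb Z}\phi(z-kw).
\end{equation*}
The periodic function $\phi^\circ$ is even and lies between $0$ and $c\phi(0)$. Its Fourier coefficients are nonnegative, and its mean is $\frac1w\int\phi$. Positivity of the Fej\'er kernel then gives, for every $y$,
\begin{equation*}
\sum_{|k|<K^2}\frac1{K^2}\Big(1-\frac{|k|}{K^2}\Big)\phi^\circ(ky)\geq\frac1w\int\phi .
\end{equation*}
(A related positivity argument appears in \cite{NPV}.) The terms with $|k|<K$ have total weight at most $2/K$. Removing them and renormalizing turns the law of $|k|$ into that of $M$. Hence $\E\phi^\circ(My)\geq\frac1w\int\phi-c\phi(0)/K$, which proves (\ref{Smooth}).

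\subsection{Typical gain ratios}
For $2^\nu\leq\ell$, let
\begin{equation*}
\Phi_\nu(\theta)=\big(\sT_{2^\nu-1}\cdots\sT_1\mathbf 1_{[-D,D]}\big)(0).
\end{equation*}
This is the expected number of digit strings on levels $1,\dots,2^\nu-1$ whose received point is within $D$ of that of a uniformly chosen string.

Suppose two strings differ by $\delta_1$ in the point of user 1 and by $\delta_2$ in the point of user 2. For random $\theta$, the event $|\delta_1+\theta\delta_2|\leq D$ has probability at most $c/(1+|\delta_2|)$. It can occur only if $|\delta_1+\delta_2|\leq c(1+|\delta_2|)$. Its probability is thus at most $c/(1+|\delta_1+\delta_2|)$. For a fixed first string, the values of $\delta_1+\delta_2$ are at least $1$ apart. Summing the harmonic series and using (\ref{Sizes}), we get $\E_\theta\Phi_\nu(\theta)\leq c2^\nu$.

Let $\eta=1-\min\{\theta,1/\theta\}$, and let $\nu_1$ be a large integer depending only on $\Delta$. Define $\nu_0=\nu_0(\theta)$ as the smallest integer $\nu_0\geq\nu_1$ such that
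\begin{equation}
\label{NuZero}
2^{-\nu_0}\leq\eta,\qquad \Phi_\nu(\theta)\leq4^\nu\quad\text{whenever }2^{\nu_0}\leq2^\nu\leq\ell .
\end{equation}
Markov's inequality and the density bound give $\Pr(\nu_0>\nu)\leq c2^{-\nu}$, so $\E_\theta\nu_0\leq c$. We will show that for fixed $\theta\neq1$
\begin{equation}
\label{PFixed}
\E p_m\leq c\,2^{8\nu_0}/m .
\end{equation}
By Jensen's inequality, this implies (\ref{PGoal}). The bound is trivial if $2^{\nu_0}>\ell$, so assume $2^{\nu_0}\leq\ell$.

\subsection{Overlaps counted with multiplicity}
Fix $i$ such that $i+1$ is a positive multiple of $\ell$ and $i+\ell\leq m$. Let $\E_i$ denote expectation given levels $1,\dots,i$, and suppose that $p_i\geq1/m$. Call $j\in\{i+1,\dots,i+\ell\}$ \emph{good} if $\nu(j)\geq\nu_0$. There are $\ell2^{-\nu_0}$ good levels, and each satisfies $j+1\leq i+\ell$.

Let $F_i=\mathbf 1_{E_i}$, and define
\begin{equation*}
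F_j(z)=\sum_{u=0}^{M_j-1}F_{j-1}(z-uw_jN_{j-1})\quad(j>i),\qquad
\phi_j(x)=\frac1{\Pi_j}\int F_j(z)F_j(z+xN_j)\,dz\quad(j\geq i).
\end{equation*}
Expanding the product and using the independence of the levels gives $\E_i\phi_j=\sT_j\cdots\sT_{i+1}\phi_i$. We have $\phi_i\in\mathcal P$, $\phi_i(0)=p_i$, and $\int\phi_i\geq e^{-2}p_i^2$. Since $K_{i+1}\geq m^2$ and $p_i\geq1/m$, inequality (\ref{Smooth}) gives
\begin{equation*}
\sT_{i+1}\phi_i\geq\tfrac1{10}\,p_i^2\,\psi_{i+1}.
\end{equation*}

Let $j$ be good. Starting from $j_0=i+1$, add the powers of $2$ in the binary expansion of $j-j_0$, largest first. This gives $j_0<j_1<\dots<j_r=j$ with $j_k-j_{k-1}=2^{\nu(j_k)}$, where the exponents $\nu(j_k)$ are strictly decreasing and at least $\nu_0$.

Consider the step with $\nu=\nu(j_k)$. The operators strictly between $j_{k-1}$ and $j_k$ equal $\sT_1,\dots,\sT_{2^\nu-1}$. Applied to $\psi_{j_{k-1}}$, they give a function $\phi\in\mathcal P$ with
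\begin{equation*}
\phi(0)\leq D\,\Phi_\nu(\theta)\leq D4^\nu,\qquad \int\phi\geq(1+2/m)^{-2^\nu}\big(1-2D^22^{-16\nu}\big).
\end{equation*}
By (\ref{Smooth}),
\begin{equation*}
\sT_{j_k}\cdots\sT_{j_{k-1}+1}\psi_{j_{k-1}}\geq\big(1-2^{\nu+1}/m-c2^{-\nu}\big)\psi_{j_k},
\end{equation*}
where $c$ does not depend on $\nu_1$. The losses over all steps sum to at most $2\ell/m+c2^{-\nu_1}\leq\frac12$. Hence $\E_i\phi_j\geq p_i^2\psi_j/20$.

With probability $\frac12$ we have $w_{j+1}=\min\{1,\theta\}$. Keeping only the case $w_j=\max\{1,\theta\}$ in the definition of $\psi_j$ gives
\begin{equation*}
\psi_j(\min\{1,\theta\})\geq\frac1{2D}\Big(\eta-\frac2m-\frac{D^2}{K_j}\Big)\geq\frac{2^{-\nu_0}}{4D}.
\end{equation*}
Here we used (\ref{NuZero}), $2^{\nu_0}\leq\ell$, and $K_j\geq2^{16\nu_0}$. Therefore every good $j$ satisfies
\begin{equation}
\label{Pairs}
\E_i\,\phi_j(w_{j+1})\geq2^{-\nu_0}p_i^2/c .
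\end{equation}

\subsection{Removing the multiplicity}
The function $G_j=F_j-\mathbf 1_{E_j}$ is nonnegative, with $\int G_j=(p_i-p_j)\Pi_j$. Moreover,
\begin{equation}
\label{Incl}
\mathbf 1_{E_j}(z)\mathbf 1_{E_j}(z')\geq F_j(z)F_j(z')-G_j(z)F_j(z')-F_j(z)G_j(z').
\end{equation}
Neither $F_j$ nor $G_j$ depends on $\omega_j$. Given all other variables, the shift $w_{j+1}N_j$ is uniform on an interval whose length is between $\Pi_j/(cm)$ and $c\Pi_j/m$. We claim that every interval $I$ of this length satisfies
\begin{equation}
\label{Conc}
\int_IF_j\leq c\,p_i\Pi_j/\sqrt m .
\end{equation}

The function $F_j$ is a sum of $\Pi_j/\Pi_i\geq m^2$ translates of $\mathbf 1_{E_i}$. The set $E_i$ has measure $p_i\Pi_i$ and diameter at most $c\Pi_j/m$. For uniform digits, the translation is $V_1+\theta V_2$, where $V_1$ and $V_2$ are the independent contributions of the two users on levels $i+1,\dots,j$. Let $\pi$ be the probability that the translate meets $I$, so that $\int_IF_j\leq\pi p_i\Pi_j$.

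By conditioning on the other variable, each $V_k$ lies in some interval of length $c\Pi_j/m$ with probability at least $\pi$. So $V_1+V_2$ lies in some such interval with probability at least $\pi^2$. But $V_1+V_2$ is uniform on $\Pi_j/\Pi_i$ points that are at least $\Pi_i$ apart. Thus $\pi^2\leq c/m$, which proves (\ref{Conc}).

Now integrate (\ref{Incl}) with $z'=z+w_{j+1}N_j$. By (\ref{Conc}), averaging over $\omega_j$ bounds each subtracted term by $c\sqrt m\,p_i\int G_j$. Put $\delta=\E_i[p_i-p_{i+\ell}]$. Then (\ref{Loss}) and (\ref{Pairs}) give, for every good $j$,
\begin{equation*}
\E_i[p_j-p_{j+1}]\geq2^{-\nu_0}p_i^2/c-c\sqrt m\,p_i\,\delta .
\end{equation*}
The left sides sum to at most $\delta$ over the good levels. Solving for $\delta$, we find that on the event $p_i\geq1/m$
\begin{equation}
\label{Drift}
\delta\geq f(p_i),\qquad\text{where }\ f(x)=\frac{ax^2}{1+a'x},\quad a=\frac{\ell4^{-\nu_0}}c,\quad a'=c\,\ell\sqrt m .
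\end{equation}

\subsection{Iteration}
The function $f$ is convex and increasing on $[0,\infty)$, with $f(0)=0$. So $\delta\geq f((p_i-1/m)^+)$ holds for every value of $p_i$. Let $y_k=\E p_{k\ell-1}-1/m$ for $1\leq k\leq\lfloor m/\ell\rfloor$. Jensen's inequality gives $y_{k+1}\leq y_k-f(y_k^+)$.

Let $y$ be the last term of this sequence. If $y\leq1/m$, then (\ref{PFixed}) holds. Otherwise consider $\Psi(x)=1/x+a'\log(1/x)$, which is convex with $\Psi'=-a/f$. We have $\Psi(y_1)\geq0$ and $\Psi(y_{k+1})\geq\Psi(y_k)+a$. There are at least $m/(2\ell)$ steps, so
\begin{equation*}
1/y+a'\log m\geq m4^{-\nu_0}/c .
\end{equation*}
The right side is at least $m^{3/4}/c$, whereas $a'\log m\leq cm^{5/8}\log m$. For large $m$ we conclude that $y\leq c4^{\nu_0}/m$. This proves (\ref{PFixed}) and the lemma.

\section{Proof of Theorem \ref{StrongTheorem}}
\label{StrongProof}

\subsection{Converse}
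Consider a sequence of reliable codes with $n$ large. We drop the superscript $n$ and write $X=(X_1,X_2)$.

After decoding $X$, receiver 1 has $h_{31}X_3+Z_1$. Since $h_{31}^2\geq1$, it can also decode $m_3$, as in \cite{Sato,CS}. This gives $R(\cT)\leq C_1(\cT)$ for all $\cT$. Since $g\geq1$, it also gives $R(\cT)\leq C_2(\cT)$ when $3\notin\cT$. The bound $R_3\leq C(P_3)$ is immediate.

Next reveal $X_2$ to receiver 2. We have
\begin{equation*}
I(X_1;gA_1X_1+Z|A)\geq I(X_1;X_1+\Delta Z)\geq I(X_1;X_1+Z)-n\log\Delta\geq n(R_1-c).
\end{equation*}
The chain rule then gives $R_1+R_3\leq C_2(\{1,3\})+c$, and the same holds for user 2.

For the sum constraint, let
\begin{equation*}
W=\big\lfloor X_1/\sqrt{1+P_2}\big\rfloor,\qquad x=H(X_1|W)/n,\qquad y=\min\{x,R_2\}.
\end{equation*}
Fano's inequality gives $J_1(X|W)\geq n(x+R_2-c)$. Apply Lemma \ref{Outer} for each value of $W$ and use concavity to obtain
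\begin{equation}
\label{CondJ}
J_2(gX|W)\geq n\big(x+R_2-\log(1+y/g)-c\big).
\end{equation}
Let $S=g(A_1X_1+A_2X_2)+Z_2$. The vector $S/(gA_1\sqrt{1+P_2})$ estimates $W$ with mean squared error at most $cn$, so $I(W;S|A)\geq H(W)-cn$. Also, $H(W)+nx=H(X_1)\geq n(R_1-c)$. Thus
\begin{equation*}
J_2(gX)=I(W;S|A)+J_2(gX|W)\geq n\big(R_1+R_2-\log(1+y/g)-c\big),
\end{equation*}
and (\ref{Chain}) gives
\begin{equation}
\label{SumY}
R_\Sigma\leq C_2(\{1,2,3\})+\log(1+y/g)+c .
\end{equation}

We now show that $y\leq2\rho_2^++c$. If $P_2<1$, this follows from $y\leq R_2\leq1$. Otherwise, given $W$, each coordinate of $X_1$ has variance at most $2P_2$. The Gaussian maximum entropy bound, Fano's inequality, and (\ref{CondJ}) give
\begin{align*}
x+R_2-c&\leq\tfrac1nJ_1(X|W)\leq C_1(\{2\})+c,\\
x+R_2+R_3-c&\leq\tfrac1nI(X,X_3;Y_1|W)\leq C_1(\{2,3\})+c,\\
x-\log(1+x)+R_2+R_3-c&\leq\tfrac1nI(X,X_3;Y_2|W,A)\leq C_2(\{2,3\})+c .
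\end{align*}
Since $\log(1+x)\leq1+x/2$ and $C_2(\{2\})\geq C_1(\{2\})$, the claim follows. Exchanging the MAC users, we obtain (\ref{SumY}) with $\rho^+$ in place of $y$.

Finally, replace each $R_i$ by $(R_i-c')^+$ for a large constant $c'$. This lowers $\rho^+$ by at most $c'$, and hence lowers $\log(1+\rho^+/g)$ by at most $\log(1+c')$. Each sum of rates falls by at least $c'$ or becomes zero. The new triple therefore lies in $\mathcal R$.

\subsection{Achievability}
Take $(R_1,R_2,R_3)\in\mathcal R$, and label the MAC users so that $P_2\leq P_3$. Let $c'\geq4$ be a large constant. If $\rho\leq c'g$, the logarithmic term is bounded, and joint decoding with Gaussian codes comes within a constant of the triple.

Otherwise let $b=\rho/4\geq g$. For $i=1,2$, user $i$ sends $\tilde X_i+G_i$ with $G_i\sim\mathcal N(0,P_i/2)$. This meets the power constraint, because $C(P_i)\geq2\rho$ implies $1+P_i\geq e^{16b}$. User 3 sends $G_3\sim\mathcal N(0,P_3)$. We give nominal rate $b$ to each $\tilde X_i$, and nominal rates
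\begin{equation*}
R'_1=R_1-b,\qquad R'_2=R_2-b,\qquad R'_3=R_3
\end{equation*}
to the Gaussian layers.

For all nonempty $\cT$ with $(j,\cT)\neq(2,\{1,2,3\})$, we have
\begin{equation}
\label{Layers}
R'(\cT)+2b\leq C_j(\cT)+c .
\end{equation}
If $\cT$ contains both MAC users, this is a constraint of $\mathcal R$. If it contains exactly one, it holds because the slack is at least $\rho\geq b$. For $\cT=\{3\}$, it follows from
\begin{equation*}
R_2+R_3\leq C_j(\{2,3\})\leq C_j(\{3\})+\log g+c,\qquad R_2\geq4b\geq2b+\log g .
\end{equation*}
In the remaining case, the sum constraint of $\mathcal R$ gives
\begin{equation}
\label{LayersSum}
R'(\{1,2,3\})+2b\leq C_2(\{1,2,3\})+\log(1+b/g)+c .
\end{equation}

Receiver 1 decodes all five layers jointly. If a set of layers has a nonempty Gaussian part $\cT$, its mutual information with $Y_1$, given $Q$ and the other layers, is at least $C_1(\cT)-c$. For a set consisting only of $k$ of the inputs $\tilde X_i$, it is at least $kb-c$ by (\ref{InnerA}).

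Receiver 2 decodes the three Gaussian layers and treats the Cantor layer as noise. By (\ref{InnerB}), the mutual information of a nonempty set $\cT$ with $Y_2$, given $(A,Q)$ and the other Gaussian layers, is at least
\begin{equation*}
C_2(\cT)-2b+\log(1+b/g)-c .
\end{equation*}

By (\ref{Layers}) and (\ref{LayersSum}), every MAC decoding constraint at either receiver holds up to $c$. All of them hold once each layer rate is lowered by $c$ or set to zero. Random coding with coded time sharing \cite{EK} completes the proof.

\section{Proof of Theorem \ref{WeakTheorem}}
\label{WeakProof}
Let $L=\frac12\log P$. In this appendix, all rates and rate bounds are stated up to $O(1)$.

\subsection{Converse}
For a reliable code and $0<\lambda\leq g$, put
\begin{equation*}
r_\lambda=\tfrac1nJ_1(\lambda X),\qquad s=\tfrac1nJ_2(gX),\qquad t=\tfrac1nI(X_3^n;h_{31}X_3^n+Z^n).
\end{equation*}
Fano's inequality and the Gaussian maximum entropy bound give
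\begin{align}
\label{G1}R_1+R_2&\leq\max\{1,\beta\}L-t,\\
\label{G2}R_1+R_2&\leq r_\lambda+C(\lambda^{-2}+P^\beta)-t,\\
\label{G3}R_1+R_2&\leq r_\lambda+C(\lambda^{-2}),\\
\label{G4}R_3&\leq\max\{1,\alpha\}L-s,\\
\label{G5}R_3&\leq t+\max\{\alpha,1-\beta\}L-s,\\
\label{G6}R_3&\leq t+(1-\beta)^+L .
\end{align}
Bounds (\ref{G1}) and (\ref{G4}) need no genie. For (\ref{G2}), give receiver 1 the signal $U^n=\lambda(X_1^n+X_2^n)+Z^n$ with fresh noise, and use
\begin{equation*}
I(X;Y_1^n|U^n)\leq h(Y_1^n-U^n/\lambda)-h(h_{31}X_3^n+Z_1^n).
\end{equation*}
Giving it $X_3^n$ as well yields (\ref{G3}). Bounds (\ref{G5}) and (\ref{G6}) follow in the same way by giving receiver 2 the signal $h_{31}X_3^n+Z^n$, and then also $X$.

Lemma \ref{Outer}, applied to $\lambda X$ with $\gamma=g/\lambda$, gives $r_\lambda-s\leq\log(1+L\lambda/g)$. Add (\ref{G3}) and (\ref{G4}) with $\lambda=\min\{1,g\}$. Add (\ref{G1}) and (\ref{G6}). Add (\ref{G2}) and (\ref{G5}) with $\lambda=\min\{g,P^{-\beta/2}\}$. The three results are
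\begin{align*}
R_\Sigma&\leq d_1L+\log\big(1+LP^{-(\alpha-1)^+/2}\big),\\
R_\Sigma&\leq d_2L,\\
R_\Sigma&\leq d_3L+\log\big(1+LP^{-(\alpha+\beta-1)^+/2}\big).
\end{align*}
Together with $R_\Sigma\leq2L$, they give $C_\Sigma\leq dL+\log L$ in all cases.

When $\chi=0$, the minimum $d$ is attained by a bound whose logarithmic term is absent or bounded:
\begin{itemize}
\item If $\alpha>1$, both logarithmic terms are bounded.
\item If $\alpha=0$, then $d_1=2$ and $d_3=d_2$.
\item Otherwise $0<\alpha\leq1$ and $\alpha+\beta>1$, so only the first bound has an unbounded logarithmic term. Since (b) and (c) fail, either $\beta\leq2-2\alpha$ and $d_3\leq d_1$, or $\alpha\leq\beta\leq2-\alpha$ and $d_2\leq d_1$.
\end{itemize}

\subsection{Achievability}
To achieve $dL$, silence user 2 and use the Gaussian scheme for the 2-user IC \cite{ETW}. By (\ref{Law}), the factor $A_1$ changes each mutual information in that scheme by at most a constant. This settles the case $\chi=0$.

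For $\chi=1$, let $b=\epsilon L$, where $\epsilon>0$ is small in terms of $\alpha$ and $\beta$. The MAC users send $\tilde X_1/g$ and $\tilde X_2/g$. These signals have power $O(P^{1-\alpha+2\epsilon})=o(P)$. User 1 adds a private Gaussian layer of power $g^{-2}/3$.

Receiver 2 treats these three signals as noise. By (\ref{InnerB}) with $\gamma=1$, their sum with $Z_2$ has differential entropy at most $2b-\log L$ given $(A,Q)$. By (\ref{InnerA}), receiver 1 can decode the Cantor layer at total rate $2b$ whenever the remaining signals have power $O(g^{-2})$. For the other decoding steps, recall that a Gaussian code achieves at least the Gaussian-noise rate under any independent noise of the same variance.

\emph{Case (a).} User 3 sends a Gaussian codeword of power $P$ at rate $L-2b+\log L$. It arrives at receiver 1 with power $P^\beta\leq g^{-2}$ and is treated as noise there. Receiver 1 decodes the Cantor layer, and then the private layer at rate $(1-\alpha-\beta)L$. The sum rate is $(2-\alpha-\beta)L+\log L=dL+\log L$.

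\emph{Case (c).} User 3 transmits as in case (a), but receiver 1 decodes its codeword first. This is possible up to rate $(\alpha+\beta-1)L-2b$, which exceeds $R_3$ for large $P$. The private layer then has rate $(1-\alpha)L$. The sum rate is $(2-\alpha)L+\log L=dL+\log L$.

\emph{Case (b).} User 1 adds a common Gaussian layer of power $P/3$ and rate $(\alpha+\beta-1)L$. User 3 sends a common layer of power $P/2$ and rate $(1-\alpha)L$, and a private layer of power $P^{1-\beta}/2$ and rate $(1-\beta)L-2b+\log L$.

Receiver 2 decodes its own common layer, then the common layer of user 1, and then its own private layer. The stated rates are supported if $2\epsilon<1-\beta$.

Receiver 1 first decodes the two common layers jointly, against noise of power $O(P^{1-\alpha+2\epsilon})$. Their rates sum to $\beta L$, so this succeeds if
\begin{equation*}
\beta\leq\alpha-2\epsilon\qquad\text{and}\qquad1-\alpha\leq\beta-(1-\alpha+2\epsilon).
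\end{equation*}
Both inequalities hold for small $\epsilon$ by (b). The private layer of user 3 arrives below the noise level. Receiver 1 therefore decodes the Cantor layer next, and finally the private layer of user 1 at rate $(1-\alpha)L$. The sum rate is again $(2-\alpha)L+\log L=dL+\log L$.

\end{document}
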